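# The Oracle Complexity of Nonconvex Piecewise-Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many first-order queries are needed to find a stationary point of a nonconvex function glued from $k$ unknown $L$-smooth pieces. For $(\delta,\epsilon)$-Goldstein stationarity with $\delta\le\epsilon/L$ and initial gap $\Delta$, the answer is
$$\min\left\{\frac{\Delta}{\delta\epsilon},\ 2^{\Theta(k)}\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\right\},$$
up to logarithms and polynomial factors in $k$. The upper bound is deterministic and dimension-free. It needs no weak convexity and is logarithmic in the Lipschitz constant. The lower bound holds for every randomized algorithm with a local oracle, provided that the Lipschitz constant may be as large as $\Delta/\delta$. Thus a fixed number of pieces gives the rate of smooth optimization up to logarithms, while logarithmically many affine pieces already force nearly linear dependence on $1/\delta$. A randomized variant of the algorithm finds a point close to a true $\epsilon$-stationary point, with polylogarithmic dependence on the dimension.

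## 1 Introduction

Many objectives in machine learning are nonsmooth only because they are assembled from smooth functions by maxima, minima and case distinctions. Rectified networks, ramp losses and clipped objectives are examples. Such functions are called piecewise smooth (PWS). A black-box optimizer sees their values and gradients, but knows neither the pieces nor the boundaries between them.

Nonconvex optimization is well understood on either side of this class. For $L$-smooth functions, finding a gradient of norm $\epsilon$ takes $\Theta(L\Delta/\epsilon^2)$ queries (Carmon et al., 2020). For general $G$-Lipschitz functions, one settles for a small convex combination of gradients from a ball of radius $\delta$. The cost is then of order $G^2\Delta/(\delta\epsilon^3)$, and randomization is needed. For unknown pieces, the smooth rate is known under weak convexity. That assumption forbids every concave kink, including the one in the ramp loss.

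This paper asks whether finitely many smooth pieces suffice for the smooth rate, and at what price in their number.

**Related Work.** The stationarity notion is due to Goldstein (1977). Zhang et al. (2020) proved the randomized bound $O(G^2\Delta/(\delta\epsilon^3))$, and Davis et al. (2022) obtained it with a standard oracle. Kornowski (2026) gave a matching gradient-oracle lower bound. Deterministic algorithms admit no dimension-free bound (Jordan et al., 2023), and in fact need exponentially many queries in the dimension (Ding and Yuan, 2026). Kong and Lewis (2024) avoid this obstacle when a nonconvexity modulus is bounded, at a cost that remains polynomial in $1/\delta$. Getting close to a true $\epsilon$-stationary point is exponentially hard in the dimension even with randomization (Kornowski and Shamir, 2022).

Near a well-behaved minimizer, hidden smooth structure yields linear or nearly linear convergence (Han and Lewis, 2023; Davis and Jiang, 2024). The closest work to ours is that of Zhang and Sra (2025), who prove global rates for convex and weakly convex functions with unknown pieces. Lin and Zhang (2026) accelerate the convex case. Both papers impose only a one-sided smoothness inequality on each piece, and their cuts rely on (weak) convexity. We borrow from Zhang and Sra the observation that two of any $k+1$ cuts come from the same piece.

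Several other known devices enter the proofs. The basic step is a trust-region bundle step (Schramm and Zowe, 1992). Intersecting smooth sheets are told apart by comparing chords with tangents, as in multi-manifold clustering (Wang et al., 2014). The lower bound uses a hidden descending path, as in local search (Aldous, 1983; Vavasis, 1993). It also uses iterated folding, which appears in depth separations (Telgarsky, 2016) and in Nesterov's nonsmooth Chebyshev–Rosenbrock function (Gürbüzbalaban and Overton, 2012).

**Contributions.** Theorem 1 shows that for fixed $k$ the smooth rate is attained deterministically, up to logarithms, with no convexity of any kind. Theorem 2 shows that polylogarithmic dependence on $1/\delta$ costs a factor exponential in $k$, and that this factor multiplies the smooth rate. It disappears under weak convexity (Remark 7). Theorem 3 shows that for fixed $k$ the impossibility result of Kornowski and Shamir no longer applies. To our knowledge, none of these statements was known.

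## 2 Theoretical Preliminaries

Norms are Euclidean, $B(x,\rho)$ is a closed ball, and logarithms are in base 2.

### 2.1 The PWS Stationarity Problem

A function $f$ is a *selection* of $f_1,\dots,f_k$ if $f(x)\in\{f_1(x),\dots,f_k(x)\}$ for every $x$. We assume that $f:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz and is a selection of $k$ *pieces*, each with an $L$-Lipschitz gradient on $\mathbb R^d$. The starting point satisfies $f(x_0)-\inf f\le\Delta$. This class is denoted by $\mathcal P(k,L,G,\Delta)$.

A query at $x$ returns $f(x)$ and a *limiting gradient* $g(x)$, that is, a limit of gradients of $f$ at points of differentiability tending to $x$. An oracle is *local* if it gives the same answer on any two functions that agree near the query. Returning the lexicographically smallest limiting gradient is an example.

Let $\partial f$ be the Clarke subdifferential, the convex hull of the limiting gradients. A point $x$ is *$(\delta,\epsilon)$-stationary* if the convex hull of $\bigcup_{z\in B(x,\delta)}\partial f(z)$ contains a vector of norm at most $\epsilon$. It is *$\epsilon$-stationary* if $\partial f(x)$ itself does. We assume $\epsilon\le G$ and write
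$$S=\frac{\Delta}{\delta\epsilon},\qquad T=\frac{L\Delta}{\epsilon^2},\qquad \mathcal L=\log\Big(2+\frac G\epsilon+S\Big).$$

### 2.2 Basics of Nonsmooth Analysis

Every query has a piece $f_j$ with $f_j(x)=f(x)$ and $\nabla f_j(x)=g(x)$. To see this, suppose first that $f$ is differentiable at $x$. Every direction is orthogonal to $\nabla f(x)-\nabla f_j(x)$ for some $j$ with $f_j(x)=f(x)$, and finitely many hyperplanes cannot cover $\mathbb R^d$. The general case follows by passing to a subsequence. We fix one such $j$ and call it *the piece of the query*. The algorithm is not told which it is.

Null sets can be ignored when computing $\partial f$ (Clarke, 1990, Theorem 2.5.1). This gives a test for nonstationarity:

$(\ast)$ If $\langle\nabla f,v\rangle\le-c<0$ almost everywhere on a neighborhood of $B(x,\delta)$, then $x$ is not $(\delta,\epsilon)$-stationary for any $\epsilon<c/\|v\|$.

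## 3 Solutions for the PWS Problem

Section 3.1 defines two subroutines. Section 3.2 builds two algorithms from them and states the main results.

### 3.1 Tangent Cuts

The subroutines act on a function $\phi$, which is $f$ or $f$ plus a known quadratic, and $g$ now denotes the oracle's gradient for $\phi$. They take a center $x$, a radius $\rho$ and a tolerance $\eta>0$. The *cut* at a queried point $z$ is
$$\ell_z(w)=\phi(z)+\langle g(z),w-z\rangle .$$

**The Cut Search.** Suppose that a trial point $y\in B(x,\rho)$ has $\phi(y)>\phi(x)-\eta$. We want a cut that is not too high at $x$ and not too low at $y$. For convex $\phi$ the cut $\ell_y$ would do. In general we search the segment. Put
$$u(s)=\phi(x+s(y-x))-\phi(x)+2\eta s .$$
Start with the interval $[s_-,s_+]=[0,1]$ and the window $(u_-,u_+)=(0,\eta)$, and repeat:

1. Let $s=(s_-+s_+)/2$ and query $z=x+s(y-x)$.
2. If $u_-<u(s)<u_+$ and $\langle g(z),y-x\rangle\ge-3\eta$, return $z$.
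3. If $u(s)\le(u_-+u_+)/2$, set $s_-=s$ and $u_-=\max\{u_-,u(s)\}$. Otherwise set $s_+=s$ and $u_+=\min\{u_+,u(s)\}$.

**The Probe.** Query $x$, start with the bundle $\mathcal B=\{x\}$, and repeat:

1. Let $y$ minimize $\max_{z\in\mathcal B}\ell_z$ over $B(x,\rho)$. If the minimum is at least $\phi(x)-6\eta$, report that the probe is *blocked*.
2. Query $y$. If $\phi(y)\le\phi(x)-\eta$, the probe *succeeds* and returns $y$.
3. Run the cut search and add its output to $\mathcal B$.

### 3.2 Proposed Solutions

#### 3.2.1 Algorithm 1: Fixed-Radius Descent (FRD)

Take $\phi=f$, $\rho=\min\{\delta,\epsilon/(8L)\}$ and $\eta=\epsilon\rho/8$. Starting at $x_0$, probe and move to the returned point until a probe is blocked. Output the center of that probe.

#### 3.2.2 Algorithm 2: Adaptive-Radius Descent (ARD)

FRD takes steps of length at most $\delta$ even when longer ones are available. ARD adapts the radius, and adds a quadratic that makes every piece strongly convex. Let
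$$\bar L=\max\{L,\epsilon^2/\Delta\},\qquad r=\frac{\epsilon}{28\bar L},\qquad \rho_i=2^{-i}r,\qquad \eta_i=3\bar L\rho_i^2,$$
and let $J\ge0$ be the smallest integer with $\rho_J\le\delta$. Starting from $x=x_0$, repeat the following *phase*.

1. Set $c=x$, $\phi=f+\bar L\|\cdot-c\|^2$, and the level $i=0$.
2. While $f(x)>f(c)-\bar Lr^2$, probe $\phi$ at $x$ with parameters $(\rho_i,\eta_i)$:
   - if the probe returns $y$, set $x=y$ and $i=\max\{i-1,0\}$;
   - if it is blocked and $i<J$, increase $i$ by one;
   - if it is blocked and $i=J$, output $x$ and stop.

#### 3.2.3 Oracle Complexity

Neither algorithm needs to know $k$ or $G$.

**Theorem 1.** *For every $f\in\mathcal P(k,L,G,\Delta)$, in every dimension, FRD and ARD output $(\delta,\epsilon)$-stationary points. Alternating between their queries finds such a point with*
$$O\Big(k(k+\mathcal L)\,\min\big\{1+S+T,\ 2^k\mathcal L\,(1+T)\big\}\Big)$$
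*queries.*

The condition $\delta\le\epsilon/L$ is the same as $T\le S$. Under it, the next theorem matches both terms of the minimum, up to logarithms, polynomial factors in $k$ and the constant in the exponent.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge144$, $L\ge0$, $S\ge C$ and $G\ge\Delta/\delta$. There are a dimension $d$ and a distribution on $\mathcal P(k,L,G,\Delta)$ on which every randomized algorithm that makes at most*
$$\frac{c}{\min\{k,\log S\}^3}\,\min\big\{S,\ 2^{k/20}(1+T)\big\}$$
*queries to a local oracle outputs a $(\delta,\epsilon)$-stationary point with probability at most $1/3$.*

For example, $\lceil20\log S\rceil$ affine pieces force $\Omega(S/\log^3S)$ queries. Hence no algorithm is polynomial in $k$, $T$ and $\mathcal L$ together.

A randomized variant of ARD, analyzed in Appendix A, reaches a stronger goal.

**Theorem 3.** *There is a randomized algorithm that, given the parameters of the class, outputs with probability at least $2/3$ a point within distance $\delta$ of an $\epsilon$-stationary point. For an absolute constant $C$, it uses at most*
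$$\big(C\sqrt k\,G/\epsilon\big)^k(1+T)\log^2(2+G/\epsilon+S+T+d)$$
*queries.*

## 4 Proof of Theorem 1

The proof counts pieces three times. Section 4.1 shows that the window of the cut search shrinks at most once per piece. Section 4.2 shows that a bundle holds at most one cut per piece. Section 4.3 shows that a probe of ARD can be blocked only near one of $2^k$ values, one for each set of pieces. Section 4.4 adds up the queries.

In the first two parts, $\phi$ is a selection of $k$ functions $\phi_j$ with $\Lambda$-Lipschitz gradients, $\phi$ is $\Gamma$-Lipschitz on $B(x,\rho)$, and $\eta\ge\Lambda\rho^2$.

### 4.1 Termination of the Cut Search

For a piecewise affine function and any two points, some piece lies below the function at the first point and above it at the second (Ovchinnikov, 2002). The next lemma is an algorithmic version for smooth pieces.

**Lemma 4.** *The cut search stops after at most $k+1+\log(2+\Gamma\rho/\eta)$ queries. Its output satisfies*
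$$\ell_z(x)\le\phi(x)+2\eta,\qquad \ell_z(y)\ge\phi(x)-3\eta. \tag{1}$$

*Proof.* Since $u(0)=0$ and $u(1)>\eta$, the updates maintain
$$u(s_-)\le u_-<u_+\le u(s_+),\qquad (u_-,u_+)\subset(0,\eta).$$
Call a nonterminal iteration *narrowing* if $u(s)$ lies in the current window. Other iterations leave the window unchanged, and a narrowing one retains at least half of its length.

Let $\phi_j$ be the piece of a narrowing query $z$, and define $u_j$ like $u$, with $\phi_j$ replacing $\phi$ in the first term. As $\langle\nabla\phi_j(z),y-x\rangle<-3\eta$, we have
$$u_j'<-3\eta+\Lambda\rho^2+2\eta\le0\quad\text{on }[0,1].$$
So every chord of $u_j$ has negative slope.

The chord of $u$ between two narrowing iterations, however, has positive slope. If the earlier one, at $s$, became a left endpoint, then the later one has $s'>s$ and $u(s')>u_-\ge u(s)$. The case of a right endpoint is symmetric. Narrowing queries therefore have distinct pieces, and the window always has length at least $2^{-k}\eta$.

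After $n$ nonterminal iterations,
$$2^{-k}\eta\le u(s_+)-u(s_-)\le2^{-n}(\Gamma\rho+2\eta),$$
which gives the query bound. At termination, $-2\eta s<\phi(z)-\phi(x)<\eta-2\eta s$. Together with $\langle g(z),y-x\rangle\ge-3\eta$, this gives (1). ∎

### 4.2 Termination of the Probe

**Lemma 5.** *A probe uses at most $k\big(k+2+\log(2+\Gamma\rho/\eta)\big)$ queries. If it is blocked, some convex combination $\bar\ell$ of its cuts, with gradient $\bar g$, satisfies*
$$\bar\ell\ge\phi(x)-6\eta\ \text{ on }B(x,\rho),\qquad \|\bar g\|\le8\eta/\rho. \tag{2}$$

*Proof.* Suppose that $z'$ is added after the trial point $y$, and let $z$ be an earlier member of $\mathcal B$. By (1) and Step 1 of the probe, $\ell_{z'}(y)-\ell_z(y)>3\eta$. If both queries had the piece $\phi_j$, then
$$|\ell_z(y)-\phi_j(y)|\le\tfrac\Lambda2(2\rho)^2\le2\eta,\qquad |\ell_{z'}(y)-\phi_j(y)|\le\tfrac\Lambda2\rho^2\le\tfrac\eta2,$$
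a contradiction. Hence $|\mathcal B|\le k$, and Lemma 4 gives the query bound.

The first part of (2) follows from the minimax theorem. By (1), $\bar\ell(x)\le\phi(x)+2\eta$. The minimum of $\bar\ell$ on the ball is $\bar\ell(x)-\rho\|\bar g\|$, so the second part follows. ∎

### 4.3 Locating the Values of Blocked Probes

Fix a phase of ARD. The pieces $\phi_j=f_j+\bar L\|\cdot-c\|^2$ are $\bar L$-strongly convex, and we may take $\Lambda=3\bar L$. For nonempty $A\subset\{1,\dots,k\}$ define
$$m_A=\min_w\max_{j\in A}\phi_j(w).$$
These numbers do not change during the phase.

**Lemma 6.** *If a probe at $x$ on level $i$ is blocked, then $-3\eta_i\le\phi(x)-m_A\le102\eta_i$ for some $A$.*

*Proof.* Let $A$ be the set of pieces in the bundle. If $z\in\mathcal B$ has piece $j$, then (1) gives $\phi_j(x)\le\ell_z(x)+\eta_i/2\le\phi(x)+3\eta_i$. This proves the left inequality.

For the right one, take any $w$ and let $\tau$ be its distance from $B(x,\rho_i)$. Strong convexity gives $\phi_j(w)\ge\ell_z(w)+\bar L\tau^2/2$ for the same pairs $(z,j)$. Averaging and using (2),
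$$\max_{j\in A}\phi_j(w)\ge\phi(x)-6\eta_i-\|\bar g\|\tau+\frac{\bar L\tau^2}2\ge\phi(x)-6\eta_i-\frac{\|\bar g\|^2}{2\bar L}.$$
Since $\|\bar g\|\le24\bar L\rho_i$, the last fraction is at most $96\eta_i$. ∎

### 4.4 Conclusion of Theorem 1

For FRD we have $\eta\ge L\rho^2$, and (2) certifies $(\delta,\epsilon)$-stationarity. There are at most $1+\Delta/\eta\le1+8S+64T$ probes. Each uses $O(k(k+\mathcal L))$ queries.

For ARD, $\phi(x)\le f(c)$ throughout a phase. At every probe, the loop condition then gives $\|x-c\|<r$. All queries thus lie in $B(c,2r)$, where the added quadratic has gradient of norm at most $4\bar Lr$. We may take $\Gamma=2G$. As $J=O(\mathcal L)$, each probe again uses $O(k(k+\mathcal L))$ queries.

At the output, remove the contribution of the quadratic from $\bar g$. What remains is a convex combination of limiting gradients of $f$ on $B(x,\delta)$. Its norm is at most $24\bar Lr+4\bar Lr=\epsilon$.

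Each completed phase lowers $f$ by at least $\bar Lr^2$, so there are $O(1+T)$ phases. Within a phase, two blocked probes on a level $i<J$ are separated by a success on level $i+1$. That success lowers $\phi$ by at least $\eta_i/4$. By Lemma 6, at most $421\cdot2^k$ probes are therefore blocked on level $i$.

A success on level $0$ ends the phase. Every other success undoes one increase of the level, so these successes are no more numerous than the blocked probes. A phase thus has $O(2^k(J+1))$ probes, and the theorem follows. ∎

**Remark 7.** Suppose that $f+\frac L2\|\cdot\|^2$ is convex. Then $\phi$ itself is $\bar L$-strongly convex, and the proof of Lemma 6 gives $0\le\phi(x)-\min\phi\le102\eta_i$. The factor $2^k$ in Theorem 1 is then replaced by $1$.

## 5 Proof of Theorem 2

The hard function is built from *mazes*. A maze is a piecewise affine function with $O(m)$ pieces. It has a descending corridor that passes through about $2^m$ secret positions, and outside the corridor it slopes back toward the entrance. The corridor has a flat floor of positive width, which prevents its bends from being stationary.

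Sections 5.1 and 5.2 construct one maze. Section 5.3 uses smooth functions to make $n$ independent mazes share the same pieces. Section 5.4 shows that an algorithm must traverse most of them, and Section 5.5 rescales the construction.

### 5.1 Notation

Fix $m\ge7$ and put
$$N=2^m,\qquad a=16m,\qquad H=Na,\qquad t_*=H-a.$$
A maze has variables $y=(t,z_1,\dots,z_m,w^0,w^1)$, with $w^0,w^1\in\mathbb R^m$. Write $z_0=t$.

The *clock residuals* are $z_i-|z_{i-1}-2^{m-i}a|$ for $1\le i\le m$. If they vanish and $t\in[0,H]$, induction shows that $z_i$ is the distance from $t$ to the odd multiples of $2^{m-i}a$. Each fold is 1-Lipschitz. So if the clock residuals are at most $\theta$ in absolute value, then
$$\big|z_m-\operatorname{dist}\big(t,a(2\mathbb Z+1)\big)\big|\le m\theta\qquad\text{for }t\in[0,H]. \tag{3}$$

The *keys* are vectors $\sigma_j\in\{0,1\}^m$, $j\in\mathbb Z$, with $\sigma_j=0$ unless $3\le j\le N-1$. Key $\sigma_j$ is *in force* when $t\in[(j-1)a,(j+1)a)$. At each $t$, one key of even index and one of odd index are in force. Put
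$$b^0=(z_m-a/4)_+,\qquad b^1=(3a/4-z_m)_+.$$
The *key residuals* are the coordinates of $w^p-b^p\sigma_j$ for $p=0,1$, where $\sigma_j$ is the key in force with $j\equiv p\pmod 2$.

Let $R$ be the maximum of $t-t_*$ and the absolute values of all $3m$ residuals. The *public residuals* are those computed with all keys set to zero, and $R^0$ is their largest absolute value. Then
$$R^0=R\ \text{ when }t<2a,\qquad R^0\le a+(m+1)R\ \text{ everywhere}. \tag{4}$$
The inequality holds because the keys in force vanish outside $[0,H]$, while $b^p\le a+mR$ inside it by (3).

The maze is
$$M=t_*+\min\{V,O\},\qquad V=-t+4H(R-1)_+,\qquad O=H+\max\{t,R^0-t\}.$$

Finally, let $j(y)$ be the integer nearest to $t/a$, with ties rounded up, and let $p$ be its parity. The *guess* of $y$ is the vector $\hat\sigma(y)\in\{0,1\}^m$ marking the coordinates of $w^p$ that exceed $2$.

### 5.2 Properties of a Maze

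The following lemma is proved in Appendix B.

**Lemma 8.** *If $R<5/4$, then $V<O$. If $V\le O$, then $R\le2$. Every residual is continuous on $\{R<4\}$, and $\min\{R,4\}$ is $\sqrt2$-Lipschitz.*

**Proposition 9.** *For every choice of keys, the following hold.*

*(a) $M$ is $6H$-Lipschitz and is a selection from a list of $20m+3$ affine functions. Neither this list nor $\max\{M,3H\}$ depends on the keys.*

*(b) For every $y$ there is $v$ with $\|v\|\le6m^{3/2}$ such that $\langle\nabla M,v\rangle\le-1$ almost everywhere on $B(y,1/16)\cap\{M\ge1\}$.*

*(c) Let $j=j(y)$. If $j\le1$, then $M$ agrees near $y$ with the maze whose keys are zero. If $j\ge N$, or if $2\le j\le N-1$ and $\hat\sigma(y)\ne\sigma_j$, then $M=t_*+O$ near $y$. In the remaining case, $M$ near $y$ depends only on $\sigma_{j-1},\sigma_j,\sigma_{j+1}$.*

*(d) If $M(y)\le H/2$, then $N/2-1\le j(y)\le N-1$ and $\hat\sigma(y)=\sigma_{j(y)}$.*

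#### 5.2.1 Proof of Proposition 9

**Part I: the pieces.** By Lemma 8, $M=t_*+O$ on the open set $\{R>2\}$, and $V$ is continuous on the open set $\{R<4\}$. So $M$ is continuous. At every point, $M-t_*$ is given by one of five expressions:

- the *floor* $-t$, where $R\le1$;
- a *wall* $-t+4H(|\kappa|-1)$, where $\kappa$ is a residual with $|\kappa|=R\ge1$;
- the *cap* $-t+4H(t-t_*-1)$, where $t-t_*=R\ge1$;
- the *ramp* $H+t$;
- a *funnel* $H+|\kappa^0|-t$, where $\kappa^0$ is a public residual with $|\kappa^0|=R^0\ge2t$.

Each residual has two possible affine branches, whatever the keys, so the walls contribute $12m$ affine functions. The funnels contribute $8m$, and the other three expressions one each. All gradients have norm at most $1+4\sqrt2H\le6H$.

Suppose that two mazes differ at $y$. Then $t\in[2a,H)$, and one of them has $V<O$ and hence $R\le2$. By (4), $R^0\le2t$, so $O=H+t\le2H$. Both mazes are therefore at most $3H$ at $y$. This proves (a).

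**Part II: descent.** We construct $v$ from a sign for $t$ and a choice between the true and the public residuals. Give $v$ magnitude $1$ in the coordinate $t$, magnitude $2i+1$ in $z_i$, and magnitude $2m+3$ in every coordinate of $w^0,w^1$. Then $\|v\|\le6m^{3/2}$. In each coordinate other than $t$, give $v$ the sign opposite to that coordinate's residual at $y$, arbitrarily if the residual is zero.

Suppose that a chosen residual $\kappa$ is continuous on the ball $B(y,1/16)$ and has $|\kappa|\ge1$ somewhere in it. Then its sign is constant on the ball, and $|\kappa|$ has derivative at most $-2$ along $v$. The corresponding wall or funnel has derivative at most $-1$, for either sign of $v_t$. There are three cases.

*The ball contains a floor point with $M\ge1$.* Then $R<5/4$ and $t<t_*$ on the ball, so only the floor and walls occur. Take $v_t=1$ and the true residuals.

*There is no such point, and $V>O$ on the ball.* Only the ramp and funnels occur. Take $v_t=-1$ and the public residuals. At a funnel point, either $t\ge1$ and $R^0\ge2$, or $t<1$ and $R^0=R\ge5/4$. The observation above therefore applies.

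*There is no such point, and $V\le O$ somewhere in the ball.* Then $R<3$ on the ball. Take $v_t=-1$ and the true residuals. This handles the walls, the cap and the ramp, and the floor does not occur where $M\ge1$. At a funnel point, (4) gives $2t\le R^0<2a$. In that event $t<2a$ on the whole ball, so the public and true residuals coincide, and $R^0=R\ge5/4$ at the funnel point. This proves (b).

**Part III: information.** Suppose that $R(y)\le2$ and $2\le j\le N-1$. By (3), $b^p\ge a/2-a/4-2m=2m>4$. A coordinate of $w^p$ is within $2$ of $b^p$ if its key bit is $1$, and within $2$ of zero otherwise. Hence $\hat\sigma(y)=\sigma_j$.

A wrong guess thus implies $R>2$, and so does $j\ge N$. In both cases $M=t_*+O$ near $y$. If $j\le1$, then $t<2a$ and the keys in force vanish. In general only the keys of indices $j-1,j,j+1$ are in force near $y$. This proves (c).

If $M(y)\le H/2$, then $V<O$, because $O\ge H$. So $R\le2$ and $t_*-t\le H/2$. It follows that $(N/2-1)a\le t\le t_*+2$, which gives (d). ∎

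### 5.3 Sharing the Pieces among Many Mazes

Fix $n\ge1$ and an integer $q$ with $2^q\ge Nn^2$. Let $P$ be a maximal 3-separated subset of the ball $B(0,6)\subset\mathbb R^q$. Comparing volumes gives $|P|\ge2^q$. Choose *targets* $p_1,\dots,p_n\in P$. For $x=(x_1,\dots,x_n)\in(\mathbb R^q)^n$ put
$$r_i=\|x_i-p_i\|,\qquad s_i=\Big(\sum_{j<i}r_j^2\Big)^{1/2},\qquad Z_i=\{s_i\le0.2,\ r_i\ge0.3\}.$$
The *zones* $Z_i$ are closed. They lie at distance at least $0.1$ from each other, since $s_{i'}\ge r_i$ for $i'>i$.

Fix smooth nonnegative functions on $[0,\infty)$ as follows:

- $\omega$ is nondecreasing, equals $r^2$ on $[0,0.5]$, and is constant on $[1,\infty)$;
- $\zeta$ is nondecreasing, vanishes on $[0,6]$, and has slope $1$ on $[7,\infty)$;
- $\xi$ is nondecreasing, vanishes on $[0,0.4]$, has slope $1$ on $[0.5,18]$, and is constant on $[19,\infty)$;
- $\chi\le1$ equals $1$ on $[0,0.05]$ and $0$ on $[0.1,\infty)$;
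- $\psi\le1$ equals $0$ on $[0,0.3]$ and $1$ on $[0.4,\infty)$.

Define
$$U=\sum_i\big(\omega(r_i)+\zeta(\|x_i\|)\big),\qquad \Psi=\gamma\sum_i\chi(s_i)\xi(r_i),\qquad D=3-\frac{11}4\sum_i\chi(s_i/2)\psi(r_i).$$
The function $U$ has a small hidden well at each target, and $\Psi$ is a hint that points to the next target.

The Hessian of $U$ is block diagonal, and the $i$th summands of $\Psi$ and $D$ are supported in $Z_i$. Hence all three Hessians, as well as $\nabla\Psi$ and $\nabla D$, are bounded by absolute constants. Choose the absolute constant $\gamma\in(0,0.05]$ so that $\Psi\le1/4$ and $\|\nabla\Psi\|\le0.05$. Note that $D\ge1/4$, with equality on the support of $\Psi$. Outside the zones, $\Psi=0$ and $D=3$.

Given mazes $M_1,\dots,M_n$, set
$$f(x,y)=H\,U(x/H)+\max\big\{H\,\Psi(x/H),\ M_i(y)-H\,D(x/H)\big\}\quad\text{for }x/H\in Z_i. \tag{5}$$
Outside the zones, use (5) with any $i$. By Proposition 9(a), the choice does not matter. The starting point has $x=0$, $t=0$ and all residuals zero.

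**Lemma 10.** *There is an absolute constant $C_1\ge48$ with the following properties. The function (5) is a selection of $20m+4$ functions with $(C_1/H)$-Lipschitz gradients. Its Lipschitz constant and its initial gap are at most $C_1nH$. With $\delta_0=1/C_1$ and $\epsilon_0=1/(C_1m^{3/2})$, every $(\delta_0,\epsilon_0)$-stationary point has $r_i(x/H)\le1/2$ for all $i$.*

*Proof.* On any ball of radius $1/16$, formula (5) holds with a single $i$. So $f$ is continuous. Its pieces are $H(U+\Psi)(x/H)$ and the sums of $H(U-D)(x/H)$ with the affine functions of Proposition 9(a). The stated bounds follow from $f\ge0$, $U(0)=O(n)$, $\|\nabla U\|=O(\sqrt n)$, and $M_i=t_*$ at the starting point.

Suppose that some $r_i$ exceeds $1/2$ at $x/H$, and take the first such $i$. We claim that $\langle\nabla(U+\Psi),e\rangle\le-\gamma$ there for some unit vector $e$. Moving a block toward its target never increases its $\omega$, $\zeta$ or $\xi$ term.

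If $s_i\ge0.05$, let $e$ move the blocks $j<i$ straight toward their targets. Then $U$ has derivative at most $-2s_i\le-0.1$, and $\Psi$ has derivative at most $0.05$.

If $s_i<0.05$, then $\Psi=\gamma\xi(r_i)$ locally. Let $e$ move block $i$ toward $p_i$. For $r_i\le18$, the hint has derivative $-\gamma$. For $r_i>18$, the block has norm at least $12$, and its $\zeta$ term has derivative at most $-1/3$. This proves the claim.

On a ball around $(x,y)$ whose radius is a small absolute constant, we thus have
$$\langle\nabla(U+\Psi),e\rangle\le-\gamma/2,\qquad\langle\nabla(U-D),e\rangle\le C_2,$$
with $C_2$ an absolute constant. Take $v$ from Proposition 9(b) for the maze used on this ball. Wherever the second argument of (5) attains the maximum, that maze is at least $H/4\ge1$. The derivative of $f$ along $(e,(C_2+1)v)$ is therefore at most $-\gamma/2$ almost everywhere on the ball. This vector has norm $O(m^{3/2})$, and $(\ast)$ completes the proof. ∎

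We also use the *affine instance* $f(y)=\max\{H/4,M(y)\}$. It has $20m+4$ affine pieces, and it satisfies the Lipschitz and gap bounds of Lemma 10 with $n=1$. If $M(y)>H/2$, then $f=M$ on $B(y,1/24)$. By Proposition 9(b), its $(\delta_0,\epsilon_0)$-stationary points therefore have $M\le H/2$.

### 5.4 A Guessing Game

Draw the targets, and the keys of indices $3,\dots,N-1$ in every maze, independently and uniformly.

**Proposition 11.** *An algorithm with at most $Nn/80$ local queries finds a $(\delta_0,\epsilon_0)$-stationary point of (5) with probability at most $0.3$. The same holds for the affine instance, with $n=1$.*

*Proof.* Count the output as one more query, so that there are $Q\le Nn/40$ queries. Replace the oracle by a referee who treats a query $(x,y)$ as follows.

1. For each $i$, if $x_i/H$ is within distance $1$ of a point of $P$, that point is a guess for $p_i$. The referee says whether it is right.
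2. If $x/H\in Z_i$ and $j=j(y)\in[2,N-1]$, the referee says whether $\hat\sigma(y)$ is key $j$ of maze $i$. If it is, the referee reveals keys $j-1$ and $j+1$. If in addition $j\ge N/2-1$, the referee reveals $p_i$.

These answers determine $f$ near the query. Indeed, after Step 1 each block either has a known target or is known to have $r_i>1$. This determines $U$ and $D$ locally, and it identifies the zone. Outside the zones, nothing more is needed. In $Z_i$, Proposition 9(c) determines $M_i$ locally.

It remains to consider $\Psi$, when $x/H$ is in its support and Step 2 does not reveal $p_i$. Then Proposition 9(d) gives $M_i(y)>H/2\ge H(\Psi+D)$. So $\Psi$ does not appear in (5) near the query.

Call a target or key *exposed* once it has been revealed or guessed correctly. Keys of index at most $2$ are exposed from the start. A correct guess of an unexposed secret is *lucky*.

Each elementary answer concerns one secret, which is determined by the past. Given the past, an unexposed secret is therefore uniform on the values not yet ruled out. Consider at most $Q'$ guesses at secrets with $A$ possible values. If a secret has received fewer than $A/2$ guesses, its next guess is lucky with probability at most $2/A$. At most $2Q'/A$ secrets receive $A/2$ guesses, and each is lucky at most once. The expected number of lucky guesses is thus at most $4Q'/A$.

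For targets, this bound is $4Qn/|P|\le1/10$. For keys, it is $4Q/N\le n/10$. With probability at least $0.7$, no target is guessed by luck and fewer than $n/2$ keys are.

On this event, suppose that the output is stationary. By Lemma 10 it guesses every target, so every target was revealed in Step 2. In a maze without lucky guesses, the largest exposed index below $N$ starts at $2$. It grows by at most one per query in that maze's zone. Revealing the target therefore takes at least $N/2-3\ge N/4$ such queries. There are more than $n/2$ of these mazes, so $Q>Nn/8$, a contradiction.

For the affine instance, use Step 2 alone. By Proposition 9(d), a stationary output correctly guesses a key of index at least $N/2-1$. The same count applies. ∎

### 5.5 Conclusion of Theorem 2

Rescale the instance to $\tilde f=(\epsilon\lambda/\epsilon_0)\,f(\cdot/\lambda)$, where
$$\lambda\ge C_1\delta,\qquad\lambda\ge\frac{C_1^2m^{3/2}\epsilon}{HL},\qquad C_1^2m^{3/2}\epsilon\lambda\,nH\le\Delta. \tag{6}$$
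By the first condition, a $(\delta,\epsilon)$-stationary point of $\tilde f$ gives a $(\delta_0,\epsilon_0)$-stationary point of $f$. The second makes the pieces $L$-smooth, and the affine instance does not need it. The third bounds the initial gap by $\Delta$ and the Lipschitz constant by $\Delta/\lambda\le G$.

Let $m$ be the largest integer with
$$20m+4\le k\qquad\text{and}\qquad16C_1^3m^{5/2}2^m\le S. \tag{7}$$
If the constant $C$ in the theorem is large enough, then $7\le m\le\min\{k,\log S\}$. The affine instance with $\lambda=C_1\delta$ is admissible, and it gives the lower bound $2^m/80$.

If the second condition of (7) fails for $m+1$, this bound is $\Omega(S/m^{5/2})$, which suffices. Otherwise $2^m\ge2^{k/20}/4$. If moreover $T<C_1^4m^3$, the affine bound is $\Omega(2^{k/20}(1+T)/m^3)$, which again suffices.

In the remaining case, use (5) with the smallest $\lambda$ allowed by (6) and
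$$n=\left\lfloor\min\Big\{\frac{S}{C_1^3m^{3/2}H},\ \frac{T}{C_1^4m^3}\Big\}\right\rfloor\ge1.$$
Then (6) holds, and Proposition 11 gives the lower bound
$$\frac{Nn}{80}=\Omega\Big(\min\Big\{\frac S{m^{5/2}},\ \frac{2^{k/20}(1+T)}{m^3}\Big\}\Big).\qquad∎$$

## 6 Conclusions

Finitely many unknown smooth pieces suffice for the smooth nonconvex rate, up to logarithms and without randomization. In the absence of weak convexity, one pays either nearly linearly in $1/\delta$ or exponentially in the number of pieces.

Three questions remain. The base of the exponential is only located between $2^{1/20}$ and $2$. The lower bound uses steep walls, and it does not cover functions with bounded $G/\epsilon$. Finally, Theorem 2 shows that Theorem 3 must be exponential in $k$, but not that its base must grow with $G/\epsilon$.

## Appendix A: Proof of Theorem 3

Run ARD with $\delta$ replaced by $h=\min\{\delta,r/(6d)\}$. Whenever it would output $x$, draw a batch of independent vectors $w\sim\mathcal N(0,h^2I)$ and query the points $x+w$. If one of them satisfies
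$$\phi(x+w)\le\phi(x)-\epsilon h/4, \tag{8}$$
move there and resume on level $J$. Otherwise output $x$.

Since $\epsilon h/4\ge\eta_J/4$, the count of blocked probes in Section 4.4 now applies to level $J$ as well. There are thus at most $n_0=O(2^k(1+T))$ batches.

Suppose that $B(x,h)$ contains no $\epsilon$-stationary point of $f$. The added quadratic has gradient of norm at most $\epsilon/7$ there, so the ball contains no $(\epsilon/2)$-stationary point of $\phi$. A minimizer $x+w_0$ of $\phi+\frac\epsilon2\|\cdot-x\|$ over the ball must then lie on its boundary. Hence $\phi(x+w_0)\le\phi(x)-\epsilon h/2$.

Let $\Pi$ be the orthogonal projection onto the span of $\nabla\phi_1(x),\dots,\nabla\phi_k(x)$. On the segment from $x+\Pi w$ to $x+w$, the derivative of every piece in the direction $w-\Pi w$ is at most $3\bar L\|w\|^2$ in absolute value. Therefore
$$|\phi(x+w)-\phi(x+\Pi w)|\le3\bar L\|w\|^2\quad\text{for all }w.$$

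Consider the independent events $\|\Pi w-\Pi w_0\|\le\epsilon h/(16G)$ and $\|w-\Pi w\|^2\le2dh^2$. When both occur, apply the last display to $w$ and to $w_0$. As $\phi$ is $2G$-Lipschitz on $B(c,2r)$, we get
$$\phi(x+w)\le\phi(x+w_0)+\epsilon h/8+21\bar Ldh^2.$$
This implies (8), because $h\le\epsilon/(168\bar Ld)$.

The second event has probability at least $1/2$. The first concerns a Gaussian in at most $k$ dimensions. Inscribing a cube in the ball shows that its probability is at least $e^{-2}(\epsilon/(21G\sqrt k))^k$.

Use batches of size $\lceil15(21G\sqrt k/\epsilon)^k\ln(3n_0)\rceil$. Each batch causes an incorrect output with probability at most $1/(3n_0)$. A union bound gives the success probability. Adding the queries of the batches and the probes, with $J=O(\log(2+S+d))$, gives the stated complexity. ∎

## Appendix B: Supplementary Details for the Proof of Theorem 2

**Proof of Lemma 8.** We have
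$$V-O=4H(R-1)_+-H-\max\{2t,R^0\}.$$
Since $R^0\ge0$, this is negative when $R<5/4$. By (4) and $t\le H+R$,
$$\max\{2t,R^0\}\le2H+(m+1)R.$$
So $V\le O$ implies $(4H-m-1)R\le7H$, and hence $R\le2$.

A key residual of parity $p$ can be discontinuous only where the key in force changes and $b^p>0$. Such a change occurs at some $t\in[0,H]$ that is a multiple of $a$ of the opposite parity. There, $\operatorname{dist}(t,a(2\mathbb Z+1))$ equals $0$ if $p=0$ and $a$ if $p=1$. By (3), $b^p>0$ then forces some clock residual to exceed $a/(4m)=4$ in absolute value.

The clock residuals are continuous, so $R>4$ near every discontinuity of a residual. Thus $\min\{R,4\}$ is continuous. It is a selection of finitely many affine functions with gradients of norm at most $\sqrt2$, so it is $\sqrt2$-Lipschitz. ∎
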